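# $k$-Nearest Neighbour Classification with Unbounded Families of Data-Dependent Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatko proved that the $k$-nearest neighbour ($k$-NN) classifier on $\mathbb R^d$ is universally consistent when its distance is drawn, independently of the sample and the query, from a fixed family of uniformly locally Lipschitz functions. We remove the independence assumption, let the family grow with the sample size $n$, and find exactly how much growth is possible.

We attach two numbers to a family of distances: its elongation and its number of shapes. Every choice of distance based on the sample points and on $o(n)$ bits of information about the labels is strongly universally consistent if and only if the elongation is $o(n/k)$. If the choice may also depend on the query, it is necessary and sufficient that, in addition, the number of shapes stays bounded. The allowance of $o(n)$ bits is optimal in general, and the labels may be used freely when the data have a density. We end by showing that $k$-NN is not universally consistent with the $\ell^p$ quasinorms.

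## 1. Introduction

In this section we describe the problem and the earlier results, and then fix our notation.

### 1.1 An Informal Introduction

In practice the distance for $k$-NN is often fitted to the same data that will cast the votes, and sometimes it is fitted again for each query. We would like to know how much freedom such a procedure can be given without losing consistency.

The case of a fixed distance is well understood. Stone [14] proved universal consistency for the Euclidean norm, and Devroye, Györfi, Krzyżak and Lugosi [4] proved the strong version. Pestov [11], completing work of Cérou and Guyader [3], characterized the complete separable metric spaces in which $k$-NN is universally consistent.

The closest result for varying distances is the main theorem of Hatko [6, Section 4.1]. It requires the distance to be independent of the sample and the query, and to come from one uniformly bounded family. His adaptive rule [6, Section 5.2] allows some dependence, but only after an independent distance has selected $O(k)$ points. A result for sample-dependent matrices is stated in [5, Theorem 26.3], and Hatko found a gap in its proof. He asks in [6, Chapter 7] whether independence can be dropped, and suggests replacing boundedness by a notion of capacity. Theorem 4.5 does both, with necessary and sufficient conditions.

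Other work on data-dependent neighbourhoods restricts the distribution. The affine invariant rule of [2] is analysed for data with a density and an almost everywhere continuous regression function. The bounds of [1] assume a Lipschitz regression function and neighbourhoods from a class of finite VC dimension. We need neither smoothness nor finite VC dimension.

### 1.2 The Setting

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(x,r)$ for a closed Euclidean ball and $\lambda$ for Lebesgue measure. The pairs $(X_i,Y_i)\in\mathbb R^d\times\{0,1\}$ are iid, $\mu$ is the law of $X_1$, and $\eta$ is the regression function. We put $\nu^y(F)=\mathbb P(X_1\in F,Y_1=y)$ and let $\nu_n^y$ be its empirical version. Throughout, $k=k_n\to\infty$ and $k/n\to0$.

A *distance* is a Borel function $\varphi:\mathbb R^d\to(-\infty,\infty]$. Given families of distances $\mathcal G_n$, a *selection using $b_n$ bits of the labels* has the form
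$$\varphi_{n,x}=\Phi_n(x,X_1,\dots,X_n,V,J_n)\in\mathcal G_n .$$
Here $x$ is the query, and $V$ is independent of the labelled sample and the labelled query. The message $J_n$ is any measurable function of $V$ and the labelled sample that takes at most $2^{b_n}$ values. Thus $b_n=n$ permits arbitrary use of the labels. A selection is *global* if it does not depend on $x$.

Let $N_n(x)$ consist of the $k$ indices with the smallest values of $\varphi_{n,x}(X_i-x)$, with ties going to the smaller index. We assume that this set is jointly measurable in the arguments of $\Phi_n$. The classifier predicts 1 when
$$\eta_n(x)=\frac1k\sum_{i\in N_n(x)}Y_i\ \ge\ \frac12 .$$
It is *consistent* if its error converges in probability to the Bayes error, and *strongly consistent* if the convergence is almost sure. The word *universally* means for every distribution. The excess error is at most $2\int|\eta_n-\eta|\,d\mu$ [5, Theorem 2.2].

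We use four standard facts.

- **(T1)** For fixed $p$ and $q$, any $m$ real polynomials of degree at most $q$ in $p$ variables take $O(m^p)$ sign patterns in $\{-,0,+\}^m$ [12].
- **(T2)** A uniformly random $n$-element subset of $\{1,\dots,2n\}$ contains at most a quarter of a given subset $U$ with probability at most $e^{-\#U/8}$ [7].
- **(T3)** If a class of sets cuts out at most $s$ subsets from any $n$ points, then the largest difference between empirical and true measure on the class exceeds $\varepsilon$ with probability at most $8se^{-n\varepsilon^2/32}$ [5, Theorem 12.5].
- **(T4)** A function of independent variables that changes by at most $c_i$ when the $i$th variable changes exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/\sum c_i^2)$ [5, Theorem 9.2].

The events below that quantify over matrices are projections of Borel sets or complements of such projections. They are therefore measurable in the completed probability space.

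## 2. Families of Distances

In this section we isolate the property of Hatko's functions that we need and define our two measures of capacity. Fix $\theta\in(0,1)$ and $\delta>0$. For $v\ne0$ put
$$D(v)=\bigcup_{0<t\le1}B\big((1-t)v,\ \theta t|v|\big).$$
This is the convex hull of $v$ and $B(0,\theta|v|)$, with the point $v$ removed.

**Definition 2.1.** Let $A$ be an invertible matrix with $\|A\|=1$. A distance $\varphi$ has *shape* $A$, with constants $(\theta,\delta)$, if $\varphi(w)<\varphi(v)$ whenever $v\neq0$ and at least one of the following holds:

- (a) $|Aw|\le\theta\min(|Av|,\delta)$;
- (b) $|Av|\le\delta$ and $Aw\in D(Av)$.

This property is preserved if we decrease $\theta$ or $\delta$, or compose $\varphi$ with a strictly increasing function. The first part of the next lemma covers the family in Hatko's theorem, without his symmetry assumption. Stating his conditions in another reference norm only changes the constants.

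**Lemma 2.2.**

1. Let $\alpha\ge\beta>0$ and $\gamma,r>0$. Suppose that $\rho(0)=0$, that $\rho$ is $\alpha$-Lipschitz on $\{|v|<r\}$, and that $\rho(v)\ge\gamma$ for $|v|\ge r$. Suppose also that $\frac{d}{dt}\rho(tv)\ge\beta|v|$ for $0<|v|<r$ and $0<t<1$. Then for every invertible $A$ with $\|A\|=1$, the distance $v\mapsto\rho(Av)$ has shape $A$, with $\theta=\beta/(2\alpha)$ and $\delta=\min(r/2,\gamma/\beta)$.
2. Every norm has a shape, with $\theta=1/(2\sqrt d)$ and any $\delta$.

*Proof.* For part 1 we may take $A$ to be the identity. If $|v|\le\delta$ and $|w-(1-t)v|\le\theta t|v|$, the mean value theorem gives
$$\rho(w)\le\rho((1-t)v)+\alpha\theta t|v|\le\rho(v)-\beta t|v|/2 .$$
This settles case (b). In case (a) we have $\rho(v)\ge\beta\min(|v|,\delta)$, while $\rho(w)\le\alpha|w|\le\frac\beta2\min(|v|,\delta)$.

For part 2, John's ellipsoid theorem gives $|Av|\le\varphi(v)\le\sqrt d\,|Av|$ for some $A$. Rescaling $\varphi$, we may assume $\|A\|=1$. If $|A(w-(1-t)v)|\le\theta t|Av|$, the triangle inequality gives $\varphi(w)\le(1-t/2)\varphi(v)$. This settles (b), and taking $t=1$ settles (a). ∎

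From now on each distance comes with a specified shape, and all distances share the constants $(\theta,\delta)$.

**Definition 2.3.** The *elongation* of a matrix is $e(A)=|\det A|\,\|A^{-1}\|^d$. Two invertible matrices are *comparable* if $\frac12|Av|\le|A'v|\le2|Av|$ for all $v$. For a family $\mathcal G$ of distances:

- the *elongation* $E(\mathcal G)$ is the supremum of $e(A)$ over the shapes of its members;
- the *number of shapes* $S(\mathcal G)$ is the least number of classes, possibly infinite, into which these shapes can be divided so that any two in one class are comparable.

For a norm with unit ball $K$, the elongation equals $\operatorname{diam}(K)^d/\lambda(K)$ up to factors depending only on $d$. The same ratio is used in [1] to study rates of convergence.

**Lemma 2.4.** If $\varphi$ has shape $A$, and $A'$ is comparable to $A$ with $\|A'\|=1$, then $\varphi$ has shape $A'$ with constants $(\theta/4,\delta/2)$.

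*Proof.* If $|A'w|\le\frac\theta4\min(|A'v|,\delta/2)$, then $|Aw|\le\theta\min(|Av|,\delta)$. If $|A'v|\le\delta/2$ and $|A'(w-(1-t)v)|\le\frac\theta4t|A'v|$, then $|Av|\le\delta$ and $|A(w-(1-t)v)|\le\theta t|Av|$. ∎

Partition the unit sphere into $c=c(d,\theta)$ sets of diameter at most $\theta$. This divides $\mathbb R^d\setminus\{0\}$ into $c$ *cones*. The following lemma adapts Stone's cone argument [14]. Similar geometry underlies Morse's covering theorem for star-shaped sets [9].

**Lemma 2.5.**

1. If $w\in D(v)$ and $w\ne0$, then $D(w)\subseteq D(v)$.
2. If $x-z$ and $x'-z$ lie in one cone and $|x'-z|\le|x-z|$, then $x'-x\in D(z-x)$.

*Proof.* All points of $D(v)$ have norm less than $|v|$. Hence the convex set $D(v)\cup\{v\}$ contains $w$ and $B(0,\theta|w|)$, and $v\notin D(w)$. This proves part 1.

For part 2, put $t=|x'-z|/|x-z|$. Then
$$|x'-x-(1-t)(z-x)|=|(x'-z)-t(x-z)|\le\theta t|z-x|. \qquad∎$$

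## 3. A Uniform Stone's Lemma

The usual proof of Stone's lemma exchanges the query with a sample point. As Hatko explains [6, Section 3.4], this exchange alters a distance that depends on the sample. In this section we prove an inequality that holds for all distances at once on a typical sample, so that the way the distance was chosen no longer matters.

We begin with a deterministic statement. Given points $z_1,\dots,z_m$, an invertible matrix $A$, and indices with $z_a\ne z_b$, put
$$L_A(a,b)=\{j:\ A(z_j-z_a)\in D(A(z_b-z_a))\}.$$
Note that $a\in L_A(a,b)$. The greedy step in the next proof is the argument of Spiro [13, Lemma 4.2(b)].

**Lemma 3.1.**

1. For each $b$ and $K$, at most $cK$ indices $a$ satisfy $\#L_A(a,b)\le K$.
2. Let $W$ be a set of indices, and let a set $L_a=L_A(a,b(a))$ be given for each $a\in W$. There is $W'\subseteq W$ such that the sets $L_a$, $a\in W'$, cover at least half of $W$, and no index lies in more than $c$ of them.

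*Proof.* Replacing $z_j$ by $Az_j$, we may assume that $A$ is the identity.

For part 1, group the indices $a$ in question by the cone containing $z_a-z_b$. In each group take an $a$ with $|z_a-z_b|$ largest. By Lemma 2.5(2), the set $L_A(a,b)$ contains the whole group, so the group has at most $K$ members.

For part 2, draw an arc $a\to a'$ between distinct elements of $W$ when $a'\in L_a$. Pick a vertex whose out-degree is at least its in-degree, and delete it together with all its in-neighbours and out-neighbours. Repeat in the remaining digraph until it is empty, and let $W'$ be the set of picked vertices. When $a$ is picked, at least half of the vertices deleted at that step lie in $L_a$. This gives the covering property. Moreover, no arc joins two elements of $W'$.

Suppose $j\in L_a\cap L_{a'}$ for distinct $a,a'\in W'$. Then $z_a\ne z_j$, since otherwise $a\in L_{a'}$. Likewise $z_{a'}\neq z_j$. If $z_a-z_j$ and $z_{a'}-z_j$ were in one cone, say with $|z_{a'}-z_j|\le|z_a-z_j|$, then Lemma 2.5 would give
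$$z_{a'}-z_a\in D(z_j-z_a)\subseteq D(z_{b(a)}-z_a).$$
This would be an arc $a\to a'$. So $j$ lies in at most one chosen set for each cone. ∎

Call $i$ an *$A$-candidate* for $x$ if $X_i\ne x$ and fewer than $k$ indices $j\le n$ satisfy $A(X_j-x)\in D(A(X_i-x))$. By Definition 2.1(b), under any distance of shape $A$, each of the $k$ nearest neighbours with $0<|X_i-x|\le\delta$ is an $A$-candidate. For $I\subseteq\{1,\dots,n\}$ put
$$g_{A,I}(x)=\min\Big\{1,\ \frac1k\#\{i\in I: i\text{ is an $A$-candidate for }x\}\Big\}.$$

**Lemma 3.2 (Uniform Stone's Lemma).** Let $\varepsilon>0$. For all sufficiently large $n$ and every $\mu$, with probability at least $1-e^{-\varepsilon n/40}$,
$$\int g_{A,I}\,d\mu\le4c^2\,\frac{\#I}n+\varepsilon\qquad\text{for all invertible $A$ and all $I$.}$$

*Proof.* We use the symmetrization of Vapnik and Chervonenkis. Draw iid points $z_1,\dots,z_{2n}$ from $\mu$ and permute them at random. The first half is the sample, and we call the others test points.

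Suppose that the sample violates the inequality for some $A$ and $I$. By Chebyshev's inequality, for large $n$ the sum of $g_{A,I}$ over the test points exceeds $4c^2\#I+\varepsilon n/2$ with conditional probability at least $1/2$. Assume that this happens.

Let $W$ be the set of test indices $a$ that have an $A$-candidate $b(a)$ with $\#L_A(a,b(a))>4ck$. By Lemma 3.1(1), the test points outside $W$ contribute at most $\frac1k\cdot\#I\cdot4c^2k$ to the sum. Hence $\#W>\varepsilon n/2$.

Apply Lemma 3.1(2), and let $U=\bigcup_{a\in W'}L_a$. Then $\#U\ge\varepsilon n/4$ and
$$4ck\,\#W'\le\sum_{a\in W'}\#L_a\le c\,\#U\le2cn .$$
Each $L_a$ contains fewer than $k$ sample indices. So $U$ contains at most $k\,\#W'\le\#U/4$ sample indices.

We now count the possible sets $U$. Let $\mathcal U$ consist of all unions $\bigcup_{(a,b)\in P}L_A(a,b)$, where $A$ is invertible and the set of pairs $P$ satisfies
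$$\#L_A(a,b)>4ck\ \text{ for all }(a,b)\in P,\qquad\sum_{(a,b)\in P}\#L_A(a,b)\le2cn .$$
Then $U\in\mathcal U$, and $\mathcal U$ does not depend on the permutation.

For fixed $A$, Lemma 3.1(1) shows that at most $2cnK$ pairs have $\#L_A(a,b)=K$. Thus, for any $s>0$, the number of possible $P$ is at most
$$e^{2cns}\prod_{(a,b):\,\#L_A(a,b)>4ck}\big(1+e^{-s\#L_A(a,b)}\big)\le\exp\Big(2cns+2cn\sum_{K>4ck}Ke^{-sK}\Big).$$
Since $k\to\infty$ and $s$ is arbitrary, this number is $e^{o(n)}$.

By the Tarski–Seidenberg theorem, the relation $w\in D(v)$ is determined by the signs of a fixed finite list of polynomials in $(v,w)$. The whole system $(L_A(a,b))_{a,b}$ is therefore determined by the signs of $O(n^3)$ polynomials of bounded degree in the entries of $A$. By (T1), only $O(n^{3d^2})$ systems occur. So $\#\mathcal U\le e^{o(n)}$, uniformly in the points.

Apply (T2) conditionally on $z_1,\dots,z_{2n}$ to each member of $\mathcal U$ of size at least $\varepsilon n/4$. The probability of a violation is then at most $2e^{o(n)}e^{-\varepsilon n/32}$. ∎

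## 4. Consistency of $k$-NN with Data-Dependent Distances

In this section we show that the neighbours approach the query, and combine this with Lemma 3.2 to obtain the main theorem.

### 4.1 Locality of the Neighbours

For an invertible matrix $M$, let $\mathcal P_M$ be the partition of $\mathbb R^d$ into the cells $M^{-1}(z+[0,1)^d)$, $z\in\mathbb Z^d$. Let $\mathcal M_n$ be the set of $M$ with $\|M^{-1}\|\le1$ and $|\det M|\le n/\sqrt k$. For such $M$ the cells have diameter at most $\sqrt d$ and volume $1/|\det M|$. Hence at most $C_R|\det M|$ of them meet $B(0,R)$, where $C_R$ depends only on $R$ and $d$.

The next lemma follows the method of Lugosi and Nobel [8].

**Lemma 4.1.** Almost surely,
$$\Delta_n:=\sup_{M\in\mathcal M_n}\ \sum_{y=0}^1\sum_{Q\in\mathcal P_M}|\nu_n^y(Q)-\nu^y(Q)|\to0 .$$

*Proof.* Fix an integer $R$. Consider all unions of sets $(Q\cap B(0,R))\times\{y\}$ in which the cells $Q$ come from a single partition $\mathcal P_M$, $M\in\mathcal M_n$.

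All singular values of $M$ are at least 1, so $\|M\|\le|\det M|\le n$. The assignment of $n$ points $x_i\in B(0,R)$ to cells is thus determined by the signs of $O(n^2)$ affine functions of $M$, namely $(Mx_i)_l-z$ for integers $|z|\le Rn+1$. By (T1), our class cuts out at most $O(n^{2d^2})\,4^{C_Rn/\sqrt k}=e^{o(n)}$ subsets from $n$ points.

By (T3) and the Borel–Cantelli lemma, the largest deviation on this class tends to zero almost surely. Now $\Delta_n$ is at most twice this deviation plus the empirical and true masses outside $B(0,R)$. So $\limsup\Delta_n\le2\mu\{|x|>R\}$, and we let $R\to\infty$. ∎

Call a realization $(\varphi_{n,x})$ of a selection *regular* if the families $\mathcal H_n=\{\varphi_{n,x}:x\in\mathbb R^d\}$ satisfy
$$kE(\mathcal H_n)/n\to0\qquad\text{and}\qquad\limsup_n S(\mathcal H_n)<\infty .$$
By Lemma 2.4, there are then an integer $S$ and, for large $n$, matrices $A_{n,1},\dots,A_{n,S}$ such that every $\varphi_{n,x}$ has one of these shapes and $\max_s k\,e(A_{n,s})/n\to0$. The constants become $(\theta/4,\delta/2)$, which we rename $(\theta,\delta)$ in the next three proofs. Both $S$ and the matrices may depend on the realization.

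**Lemma 4.2.** Almost surely, if the realization is regular, then for every $r>0$,
$$\mu\{x:\ |X_i-x|>r\text{ for some }i\in N_n(x)\}\to0 .$$

*Proof.* We may assume $r\le\min(1,\delta)$. It suffices to treat the queries whose distance has shape $A=A_{n,s}$, for one $s$. Put $\sigma=1/\|A^{-1}\|\le1$ and $M=\sqrt d\,A/(\theta r\sigma)$. Then $\|M^{-1}\|\le1$ and
$$|\det M|=\big(\sqrt d/(\theta r)\big)^de(A)=o(n/k),$$
so $M\in\mathcal M_n$ for large $n$.

A point $X_j$ in the cell of $x$ satisfies $|A(X_j-x)|\le\theta r\sigma$. A point with $|X_i-x|>r$ satisfies $|A(X_i-x)|>r\sigma$. By Definition 2.1(a), the first point is strictly closer to $x$. Thus $x$ can have a neighbour beyond $r$ only if its cell contains fewer than $k$ sample points.

Those cells of this kind that meet $B(0,R)$ have total empirical mass at most $C_R|\det M|k/n=o(1)$. By Lemma 4.1, their total $\mu$-mass is also $o(1)$. Finally let $R\to\infty$. ∎

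### 4.2 General Theory

The use of (T4) to obtain strong consistency of $k$-NN is classical; see [4] and [5, Chapter 11]. We apply it to the labels alone, since moving one sample point may change our distance completely.

**Lemma 4.3.** Suppose $b_n=o(n)$. Almost surely, if the realization is regular, then $\int|\eta_n-\eta|\,d\mu\to0$.

*Proof.* Let $\Lambda$ be the countable set of atoms of $\mu$.

*Atoms.* Definition 2.1(a) gives $\varphi(0)<\varphi(v)$ for $v\ne0$. For $x\in\Lambda$, the value $\eta_n(x)$ is therefore eventually the mean of the first $k$ labels observed at $x$. The strong law of large numbers and dominated convergence give $\int_\Lambda|\eta_n-\eta|\,d\mu\to0$ almost surely.

*Points with a large influence.* Put
$$w_i=\tfrac1k\,\mu\{x\notin\Lambda:i\in N_n(x)\},$$
so that $\sum_iw_i\le1$. Almost every $x\notin\Lambda$ differs from all the sample points. If all neighbours of such an $x$ lie within Euclidean distance $\delta$, then
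$$\tfrac1k\#(N_n(x)\cap I)\le\sum_{s=1}^Sg_{A_{n,s},I}(x)\qquad\text{for all }I.$$
Lemmas 3.2 and 4.2 and the Borel–Cantelli lemma now give numbers $\varepsilon_n\to0$ such that
$$\sum_{i\in I}w_i\le4c^2S\,\frac{\#I}n+\varepsilon_n\qquad\text{for all }I .$$
Take $\Gamma=8c^2S$ and $I=\{i:w_i>\Gamma/n\}$. The first term on the right is at most half of the left side. Hence $\sum_{i\in I}w_i\le2\varepsilon_n$.

*Label noise.* For each possible value $j$ of $J_n$, define $N_n^j(x)$ and $w_i^j$ by putting $j$ in place of $J_n$ in $\Phi_n$. These do not depend on the labels. For each positive integer $q$ let
$$Z_{n,j,q}=\int_{\mathbb R^d\setminus\Lambda}\Big|\frac1k\sum_{i\in N^j_n(x),\ w^j_i\le q/n}(Y_i-\eta(X_i))\Big|\,d\mu(x).$$
Condition on $V,X_1,\dots,X_n$. The labels are then independent with means $\eta(X_i)$, so the conditional mean of $Z_{n,j,q}$ is at most $k^{-1/2}$. Changing $Y_i$ changes $Z_{n,j,q}$ by at most $w^j_i\mathbf 1\{w^j_i\le q/n\}$, and the squares of these numbers sum to at most $q/n$. By (T4),
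$$\mathbb P\big(\max_jZ_{n,j,q}>k^{-1/2}+\varepsilon\big)\le2^{b_n}e^{-2n\varepsilon^2/q}.$$
This is summable in $n$. So, almost surely, $\max_jZ_{n,j,q}\to0$ for every $q$, and in particular for $q=\Gamma$.

*Conclusion.* Choose a uniformly continuous $h:\mathbb R^d\to[0,1]$ with $\int|\eta-h|\,d\mu<\varepsilon$. Then
$$\begin{aligned}\int_{\mathbb R^d\setminus\Lambda}|\eta_n-\eta|\,d\mu\le{}&2\varepsilon_n+Z_{n,J_n,\Gamma}+\frac\Gamma n\sum_{i=1}^n|\eta-h|(X_i)\\&+\int\frac1k\sum_{i\in N_n(x)}|h(X_i)-h(x)|\,d\mu(x)+\varepsilon .\end{aligned}$$
The last integral tends to zero by Lemma 4.2. By the strong law, the upper limit of the right side is at most $(\Gamma+1)\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

A density is known to make $k$-NN more tolerant of errors in the choice of neighbours; see Pestov's theorem on approximate neighbours [10, Theorem 5.1]. In our setting it removes every restriction on the use of the labels.

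**Lemma 4.4.** If $\mu$ has a Lebesgue density, the conclusion of Lemma 4.3 holds for arbitrary $b_n$.

*Proof.* Let $f_y$ be the density of $\nu^y$, and let $f=f_0+f_1$. We work on the almost sure event that the sample points are distinct and $\Delta_n\to0$. As before, it suffices to treat the queries whose distance has shape $A=A_{n,s}$.

Put $\tau=(k|\det A|/n)^{1/d}$ and $T=\tau A^{-1}$. Then $\tau\to0$, $|\det T|=k/n$, and $\|T\|^d=k\,e(A)/n\to0$. Define rescaled empirical measures by $\xi_x^y(F)=\frac nk\nu_n^y(x+TF)$. We first show that for each fixed cube $F$,
$$\int|\xi^y_x(F)-f_y(x)\lambda(F)|\,dx\to0. \tag{1}$$

Let $K_z(x)=\frac nk\mathbf 1_{TF}(z-x)$, so that $\xi^y_x(F)=\int K_z(x)\,d\nu_n^y(z)$ and $\|K_z\|_{L^1}=\lambda(F)$. Fix $h>0$. The matrix $M=(hT)^{-1}$ lies in $\mathcal M_n$ for large $n$. For $z,z'$ in one cell of $\mathcal P_M$,
$$\|K_z-K_{z'}\|_{L^1}\le\omega(h):=\sup_{|u|\le h\sqrt d}\lambda\big(F\triangle(F+u)\big).$$
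Moving the mass of each cell to one of its points, we obtain
$$\Big\|\int K_z\,d(\nu_n^y-\nu^y)(z)\Big\|_{L^1}\le2\omega(h)+\lambda(F)\Delta_n .$$
Also, $\int K_z(x)\,d\nu^y(z)=\int_Ff_y(x+Tu)\,du$ converges to $\lambda(F)f_y$ in $L^1$, by continuity of translations. Letting $h\to0$ proves (1). In particular, the integrand in (1) tends to zero in $\mu$-measure.

Fix $R$, and consider the queries with $f(x)(2R)^d\ge2$ that are not sample points. Write $u_i=T^{-1}(X_i-x)$, so that $A(X_i-x)=\tau u_i$. By (1), apart from queries of $\mu$-measure $o(1)$, at least $k$ of the $u_i$ lie in $[-R,R]^d$. Put $R'=R\sqrt d/\theta$. Once $\tau R'\le\delta$, Definition 2.1(a) shows that every neighbour has $|u_i|\le R'$. Let
$$G=\bigcup_{i\in N_n(x)}\big(D(u_i)\cup\{u_i\}\big)\subseteq B(0,R').$$
By Definition 2.1(b), $u_j\in G$ exactly when $j\in N_n(x)$. Therefore
$$\eta_n(x)-\eta(x)=(1-\eta(x))\,\xi^1_x(G)-\eta(x)\,\xi^0_x(G). \tag{2}$$

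By Lemma 2.5(1), $D(u)\subseteq G$ for every nonzero $u\in G$. Fix $t\in(0,1/2)$ and a grid of cubes of diameter $\theta t^2$. Let $G^-$ be the union of the cubes contained in $G$, and $G^+$ the union of those meeting $G$.

If $u\in G$ and $|u|\ge t$, then $B((1-t)u,\theta t^2)\subseteq G$. This ball contains the cube through $(1-t)u$. It also contains the cube through $u$ multiplied by $1-t$. Hence
$$(1-t)G\setminus B(0,t)\subseteq G^-\subseteq G^+\subseteq(1-t)^{-1}G\cup B(0,2t).$$
So $\lambda(G^+\setminus G^-)\le Ct$, where $C$ depends only on $R'$ and $d$. It follows that
$$|\xi_x^y(G)-f_y(x)\lambda(G)|\le Ctf_y(x)+\sum_F|\xi_x^y(F)-f_y(x)\lambda(F)|,$$
where $F$ runs over the finitely many cubes meeting $B(0,R')$. The sum tends to zero in $\mu$-measure by (1).

Substitute this estimate in (2) and use $(1-\eta)f_1=\eta f_0$. Letting $n\to\infty$, then $t\to0$, then $R\to\infty$, we find that $\eta_n\to\eta$ in $\mu$-measure. Both functions are bounded, so the lemma follows. ∎

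We can now state the main result.

**Theorem 4.5.** Let $k\to\infty$ and $k/n\to0$. Let $\mathcal G_1,\mathcal G_2,\dots$ be nonempty families of distances on $\mathbb R^d$ that have shapes with common constants $(\theta,\delta)$. For example, they may be arbitrary families of norms, or of distances $\rho(Av)$ with $\rho$ in a family of Hatko's type and $A$ invertible of norm one. Consider the conditions
$$\textbf{(E)}\quad \frac kn\,E(\mathcal G_n)\to0,\qquad\qquad\textbf{(S)}\quad\limsup_{n\to\infty}S(\mathcal G_n)<\infty .$$

1. Every global selection using $o(n)$ bits of the labels is strongly universally consistent if and only if (E) holds.
2. Every selection using $o(n)$ bits of the labels, with dependence on the query allowed, is strongly universally consistent if and only if (E) and (S) hold.
3. Under (E) and (S), every selection is strongly consistent whenever $\mu$ has a density, however it uses the labels. For global selections, (E) alone suffices.

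If the condition in part 1 or part 2 fails, there is a selection of the corresponding kind that ignores the sample and is inconsistent for some distribution with Bayes error zero.

*Proof.* Under (E) and (S), every realization is regular. For a global selection $S(\mathcal H_n)=1$, so (E) alone gives regularity. Lemmas 4.3 and 4.4 now give all the consistency statements. The converses are Lemmas 5.2 and 5.4 below. ∎

**Remark 4.6.** Hatko breaks ties with independent uniform variables, which can be included in $V$. This affects only the treatment of atoms in Lemma 4.3. At an atom $x$, once $k$ sample points equal $x$, the estimate is an average of $k$ independent labels with mean $\eta(x)$. So parts 1 and 2 hold under his convention with convergence in probability. His theorem is the case in which $\mathcal G_n$ is fixed, $E=S=1$, and $\Phi_n$ depends on $V$ alone.

**Corollary 4.7.** Let $d\ge2$.

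1. For a deterministic sequence of norms with unit balls $K_n$, $k$-NN is universally consistent if and only if $\operatorname{diam}(K_n)^d/\lambda(K_n)=o(n/k)$.
2. Let $\mathcal G_n$ consist of all norms with $|v|\le\varphi(v)\le\kappa_n|v|$, where $\kappa_n\ge1$, and allow $o(n)$ bits of the labels. All global selections are universally consistent if and only if $\kappa_n^{d-1}=o(n/k)$. All query-dependent selections are universally consistent if and only if $\kappa_n$ is bounded.
3. Let $A_n$ be an invertible matrix computed from $X_1,\dots,X_n$ whose condition number is almost surely $o((n/k)^{1/(d-1)})$. Then $k$-NN with the norm $|A_nv|$ is strongly consistent.

*Proof.* Part 1 is the theorem for families with one member.

In part 2, the shapes from Lemma 2.2 have condition number at most $\sqrt d\,\kappa_n$. So $E(\mathcal G_n)\le(\sqrt d\,\kappa_n)^{d-1}$, and by compactness $S(\mathcal G_n)$ is bounded when $\kappa_n$ is. Conversely, the norms $|\operatorname{diag}(t,\dots,t,1)v|$ with $1\le t\le\kappa_n$ show that $E(\mathcal G_n)$ is of order at least $\kappa_n^{d-1}$, and that $S(\mathcal G_n)$ is unbounded when $\kappa_n$ is.

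In part 3 the realization is almost surely regular, so Lemma 4.3 applies. ∎

Part 3 supplies a proof for the sample-dependent matrices discussed in [5, Theorem 26.3] and [6, Section 3.4], and it allows their condition numbers to grow.

## 5. Necessity of the Conditions

In this section we complete the proof of Theorem 4.5 and show that the allowance of $o(n)$ bits cannot be increased. We start with a criterion for a vote to go to label 0.

**Lemma 5.1.** Fix a query $x$ and a nonrandom distance. Suppose that Borel sets $G,H$ satisfy $\mu(G)\ge2k/n$ and $\nu^1(H)\le k/(4n)$, and that $\nu^1$-almost every point outside $H$ is strictly farther from $x$ than every point of $G$. Then $k$-NN predicts 0 at $x$ with probability at least $1-6/k$.

*Proof.* By Chebyshev's inequality, $G$ contains fewer than $k$ sample points with probability at most $2/k$. Similarly, $H$ contains at least $k/2$ points of label 1 with probability at most $4/k$. Outside these events, every neighbour with label 1 lies in $H$, and there are fewer than $k/2$ of them. ∎

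### 5.1 Necessity of the Elongation Condition

Hatko gave inconsistent sequences of norms on $\mathbb R^2$ with elongation of order $n^2$ [6, Section 3.5]. The next lemma applies as soon as (E) fails.

**Lemma 5.2.** If (E) fails, some deterministic sequence $\varphi_n\in\mathcal G_n$ is inconsistent for a distribution with a density and Bayes error zero.

*Proof.* Choose $a\in(0,1]$ and distances $\varphi_n$ whose shapes $A=A_n$ satisfy $k\,e(A)/n\ge a$ for infinitely many $n$. We consider only large $n$ of this kind. Let $\mu$ be uniform on $B(0,1)$, and let $\eta$ be the indicator of $B(0,\varepsilon)$, where $\varepsilon\le\min(1,\delta)/4$ is chosen below.

Fix $x\in B(0,\varepsilon)$. Choose a dilate $\mathcal E$ of $\{|Av|\le1\}$ with $\mu(x+\mathcal E)=2k/n$, and let $t_1\le\dots\le t_d$ be its semi-axes. Then $2k/n\le\prod t_i=t_d^d/e(A)$, so $t_d\ge a$.

Put $G=x+\mathcal E$ and $H=x+\theta^{-1}\mathcal E$. By Definition 2.1(a), every point of $B(0,\varepsilon)\setminus H$ is strictly farther from $x$ than every point of $G$. Comparing with boxes parallel to the axes of $\mathcal E$ gives
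$$\frac{\nu^1(H)}{\mu(G)}\le\frac{\lambda(\theta^{-1}\mathcal E\cap B(0,2\varepsilon))}{\lambda(\mathcal E\cap B(0,1/2))}\le\prod_{i=1}^d\frac{\min(t_i/\theta,\,2\varepsilon)}{d^{-1/2}\min(t_i,\,1/2)}\le d^{d/2}\theta^{1-d}\,\frac{4\varepsilon}a .$$
Choose $\varepsilon$ so that the right side is at most $1/8$. By Lemma 5.1, the expected error is at least $\varepsilon^d(1-6/k)$ for infinitely many $n$. ∎

### 5.2 Necessity of a Bounded Number of Shapes

We first show that a family with many shapes admits many points that are each closer to the origin than to the others, when each point uses its own distance.

**Lemma 5.3.** For every $m$ there is $S_m$ with the following property. If $S(\mathcal G)>S_m$, there are $\varphi_1,\dots,\varphi_m\in\mathcal G$, with shapes $A_i$, and nonzero vectors $x_1,\dots,x_m$ such that
$$|A_ix_i|<\theta\,|A_i(x_l-x_i)|\qquad(l\ne i). \tag{3}$$

*Proof.* Put $t=1+1/\theta$. Choose $R\ge1$ so large that the first coordinate of a uniform point of $B(0,1)$ lies in $[-t/R,t/R]$ with probability less than $m^{-2}$. Call two shapes $A,A'$ *remote* if the condition number of $AA'^{-1}$ exceeds $R^d$.

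Since $\|A\|=\|A'\|=1$, the ratio $|Av|/|A'v|$ takes a value at most 1 and a value at least 1. If the shapes are not remote, this ratio therefore stays in $[R^{-d},R^d]$. Then $AA'^{-1}$ lies in a fixed compact set of invertible matrices, which splits into some finite number $q$ of classes of mutually comparable matrices. Thus the shapes not remote from a given $A'$ form at most $q$ classes. With $S_m=mq$, we can choose $m$ pairwise remote shapes one after another.

Put $\tilde A_i=A_i/|\det A_i|^{1/d}$. For $i\ne l$, the matrix $T=\tilde A_i\tilde A_l^{-1}$ has determinant $\pm1$, so its condition number is at most $\|T\|^d$. Hence $\|T\|>R$, and there is a unit vector $v$ with $|Tu|\ge R|\langle u,v\rangle|$ for all $u$.

Take $u_1,\dots,u_m$ uniform in $B(0,1)$, and put $x_l=\tilde A_l^{-1}u_l$. By a union bound, with positive probability all $x_l$ are nonzero and $|\tilde A_ix_l|>t\ge t|\tilde A_ix_i|$ for all $i\ne l$. The triangle inequality then gives (3). ∎

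The measure in the next proof has a Cantor part and an atomic part. This design is due to Preiss, and it is used for a fixed metric in [3, 11].

**Lemma 5.4.** If (S) fails, some selection depending only on the query is inconsistent for a distribution with Bayes error zero.

*Proof.* We construct nested finite families of disjoint closed balls, called cells, with radii tending to zero. Stage 0 has $p_0=1$ cell.

Suppose stage $j-1$ has $p_{j-1}$ cells, and put $m=2^{j+4}$. Choose $n=n_j$, larger than at earlier stages, with $S(\mathcal G_n)>S_m$ and $n/k\ge mp_{j-1}$. Take $\varphi_i,A_i,x_i$ from Lemma 5.3. Choose an integer $q$ such that $p_j=qmp_{j-1}$ lies in $[2n/k,4n/k]$.

In the interior of each old cell choose $q$ distinct points, called hubs. For each hub $h$, the new cells are balls $Q_{h,i}$ centred at $h+sx_i$, for $1\le i\le m$. We choose $s>0$, and then the radii, so small that these balls are disjoint, lie in the old cell, and satisfy
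$$|A_i(h-x)|<\theta\min(|A_i(y-x)|,\delta) \tag{4}$$
whenever $x\in Q_{h,i}$ and $y$ lies in another new cell. To see that this is possible, first let $x$ and $y$ be centres. For small $s$, inequality (4) follows from (3) when the cells have the same hub. For different hubs, its left side tends to zero with $s$ while its right side has a positive limit. Continuity extends (4) to small balls.

Let $\nu^1$ be the measure of total mass $1/2$ that gives mass $1/(2p_j)$ to each cell of stage $j$. Let $\nu^0$ spread mass $2^{-j-1}$ equally over the hubs of stage $j$, for each $j\ge1$. The first measure has no atoms and the second is purely atomic, so the Bayes error is zero.

For $n=n_j$, select $\varphi_i$ at queries in $Q_{h,i}$. In all other cases select a fixed member of $\mathcal G_n$. A hub of stage $j$ has mass at least $8/p_j\ge2k/n$, and $\nu^1(Q_{h,i})\le k/(4n)$. By (4) and Definition 2.1(a), Lemma 5.1 applies with $G=\{h\}$ and $H=Q_{h,i}$. So the expected error at $n_j$ is at least $\frac12(1-6/k)$. ∎

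### 5.3 Necessity of the Limit on Label Information

**Example 5.5.** Let $d\ge2$, and suppose that $b_n\ge an$ for infinitely many $n$, where $0<a\le1$. We construct an inconsistent global selection that uses $b_n$ bits and only norms with $|v|/2\le\varphi(v)\le|v|$. This family satisfies both (E) and (S).

Let $\eta\equiv3/4$. Put mass $1-a/4$ at a point of norm 10, and assign mass $a/4$ to the initial cell $B(0,1)$. We subdivide the latter mass in stages.

At each stage choose a new, larger $n$ with $b_n\ge an$, such that every current cell has mass at least $10k/n$. Divide the mass of each cell among distinct interior hubs, each receiving between $10k/n$ and $20k/n$. Give each hub $h$ its own $n^3$ unit vectors $v_{h,l}$, with no two vectors of this stage parallel. Choose $\zeta\in(0,1)$ such that $(1+\zeta)|\langle v,v'\rangle|\le1$ for any two distinct vectors $v,v'$ among them.

For a set $P$ of these vectors, let $\varphi_P$ be the norm whose unit ball is the convex hull of $B(0,1)$ and the points $\pm(1+\zeta)v$, $v\in P$. Then $\varphi_P(v)\le1/(1+\zeta)$ for $v\in P$. For each remaining vector $v$ we have $\varphi_P(v)=1$, because $\langle\cdot,v\rangle\le1$ on this unit ball.

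The new cells at $h$ are a central ball around $h$, which receives 1% of the hub's mass, and outer balls around the points $h+sv_{h,l}$, which share the rest equally. Choose $s$, and then the radii, so small that the cells are disjoint, lie in the old cell, and have the following property. For every $P$ and every query in the central cell at $h$, the outer cells at $h$ with $v_{h,l}\in P$ are strictly closer under $\varphi_P$ than all other cells except that central cell. They are also closer than the distant atom. With radii tending to zero, the stages define $\mu$.

At the chosen values of $n$, let $J_n$ report the labels of the first $\lfloor b_n\rfloor$ sample points in $B(0,1)$. With probability tending to one, it reports all the labels in that ball. Select $\varphi_P$, where $P$ corresponds to the outer cells containing a point reported as 0. For other $n$, use the Euclidean norm.

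For a given hub, the following hold with probability at least $1-1/n-6/k$:

- no outer cell contains two sample points, since each of the $n^3$ cells has mass at most $n^{-3}$;
- the outer cells contain at least $k$ points with label 0, since their $\nu^0$-mass is at least $2k/n$;
- the central cell contains fewer than $k/2$ points, since its mass is at most $k/(5n)$.

When these hold and all labels are reported, the classifier predicts 0 throughout the central cell. The central cells have total mass $a/400$. So the expected excess error is at least $a/800-o(1)$ along the chosen values of $n$.

### 5.4 Failure of Consistency for Quasinorms

Hatko showed that Stone's cone argument breaks down for the $\ell^p$ quasinorms, and left their consistency open [6, Section 3.6]. The construction of Lemma 5.4 answers this question. The answer could also be deduced from the configuration below and Pestov's criterion [11].

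**Example 5.6.** Let $d\ge2$ and $0<p<1$. The function $\psi(v)=\sum_j|v_j|^p$ gives the same neighbours as the $\ell^p$ quasinorm. Choose $q$ with $(1-p)q>1+p$. For $1\le i\le m$, put $t_i=t^{q^i}$ and $x_i=(t_i,1/t_i,0,\dots,0)$, and let $t\to\infty$.

If $l>i$, then $\psi(x_l-x_i)/\psi(x_i)\to\infty$. If $l<i$, then
$$\psi(x_l-x_i)-\psi(x_i)=(1-o(1))\,t_l^{-p}-O(t_l\,t_i^{p-1}).$$
This is eventually positive, since $t_i\ge t_l^q$. Thus, for large $t$, we have $\psi(x_i)<\psi(x_l-x_i)$ for all $l\ne i$.

Use these vectors in the proof of Lemma 5.4. As $\psi$ is continuous and homogeneous, the cells can again be chosen so that a query in a cell is strictly closer to its hub than to any other cell. That is the only use of (4) in the proof. Hence $k$-NN with the $\ell^p$ quasinorm is not universally consistent, for any sequence $k\to\infty$ with $k/n\to0$.

## 6. Future Prospects

Our results leave several questions open.

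- The distribution in Lemma 5.4 is singular. We do not know the exact replacement for (S) when only distributions with a density are considered.
- Theorem 4.5 gives no rate of convergence. It would be useful to know when an elongation that grows with $n$ improves the rate.
- The hyperplane distance of [2] does not come with a shape in the sense of Definition 2.1. A version of Lemma 3.2 for such distances might remove the continuity assumption made there.

## Bibliography

[1] J. Bettinger, F. Portier and A. Saumard, *A theory of shape regularity for local regression maps*, arXiv:2501.18204.

[2] G. Biau, L. Devroye, V. Dujmović and A. Krzyżak, *An affine invariant $k$-nearest neighbor regression estimate*, J. Multivariate Anal. 112 (2012).

[3] F. Cérou and A. Guyader, *Nearest neighbor classification in infinite dimension*, ESAIM Probab. Stat. 10 (2006).

[4] L. Devroye, L. Györfi, A. Krzyżak and G. Lugosi, *On the strong universal consistency of nearest neighbor regression function estimates*, Ann. Statist. 22 (1994).

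[5] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[6] S. Hatko, *$k$-Nearest Neighbour Classification of Datasets with a Family of Distances*, M.Sc. thesis, University of Ottawa, 2015, arXiv:1512.00001.

[7] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963).

[8] G. Lugosi and A. Nobel, *Consistency of data-driven histogram methods for density estimation and classification*, Ann. Statist. 24 (1996).

[9] A. P. Morse, *Perfect blankets*, Trans. Amer. Math. Soc. 61 (1947).

[10] V. Pestov, *Is the $k$-NN classifier in high dimensions affected by the curse of dimensionality?*, arXiv:1110.4347.

[11] V. Pestov, *Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III*, arXiv:2512.17058.

[12] R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, C. R. Acad. Sci. Paris Sér. I 316 (1993).

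[13] S. Spiro, *Generalized quasikernels in digraphs*, arXiv:2404.07305.

[14] C. J. Stone, *Consistent nonparametric regression*, Ann. Statist. 5 (1977).
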